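\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\icx}{\le_{\rm icx}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}{\overline{H}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Fuhrmann--Cooper Inequality for\\ Multiserver Queues with Setup Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching off idle servers saves power, but jobs must then wait for servers to be set up. For one server, the decomposition of Fuhrmann and Cooper identifies the extra delay. We show that it survives as an inequality for any number of servers. We consider a first-come first-served queue with arbitrary exogenous arrivals (batches included), i.i.d.\ service times and i.i.d.\ setup times, under the ON-OFF, delayed-off or multiple vacation policy. Setups run in parallel, and surplus setups are cancelled most recent first. If the setup time has a decreasing failure rate and a finite mean, the waiting time of a typical job is at most, in increasing convex order, the waiting time without setup plus one independent stationary residual setup time. For every number of servers, this is optimal as a worst-case bound. For any setup time $U$ with a finite second moment, the inequality holds with an explicit independent term of mean at most $3\E[U^2]/\E[U]$, which is optimal in the same sense up to a factor of six. Neither term depends on the number of servers, the arrivals or the service distribution. A corresponding inequality holds for the queue length at every finite time. Finally, we show that the exact decomposition of the M/M/$c$ queue with staggered setup does not extend to general service. For two servers and hyperexponential service, the mean waiting time can exceed the predicted value by a factor arbitrarily close to $7/6$.
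\end{abstract}

\section{Introduction}
A data center can reduce its power consumption by switching off servers that have no work. A server that is needed again must first go through a setup time, and jobs accumulate in the meantime. The operator therefore needs to know how much delay is added in comparison with a system whose servers are always on. Since real workloads have bursty arrivals and highly variable job sizes, the answer should depend on these features as little as possible.

For a single server such an answer is classical. Fuhrmann and Cooper~\cite{FC} decompose the queue length of an M/G/1 queue with vacations into that of the ordinary queue and an independent term. Doshi~\cite{Doshi} treats the GI/G/1 queue with vacations or setup times. Under multiple vacations the extra waiting time is one stationary residual vacation, whatever the service distribution.

For several servers, most results assume exponential service. Artalejo et al.~\cite{Artalejo} solve the M/M/$c$ queue with staggered setup, in which servers are set up one at a time. Gandhi et al.~\cite{Gandhi10} show that its extra delay is one exponential setup time. Parallel exponential setups are analyzed recursively in~\cite{RRR,PD17}. Tian et al.~\cite{Tian} decompose the queue length of a vacation model conditionally on all servers being busy. Phung-Duc~\cite{PD}, whose paper is our starting point, proves such a conditional decomposition for batch arrivals and state-dependent setup rates, and asks how it is related to that of Fuhrmann and Cooper. Williams et al.~\cite{Williams} determine, up to constant factors, the mean delay of large M/M/$c$ queues with long deterministic setups.

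Less is known for general service. Gandhi and Harchol-Balter suggested that the decomposition for staggered setup extends to the M/G/$c$ queue~\cite{Gandhi09}, and later presented it as a nearly exact approximation~\cite{Gandhi13}. Hong and Scully~\cite{HS} bound the mean number of jobs under the Gittins policy with general, non-cancellable setups. They compare with one fast server, and their bound contains a residual setup term together with terms that grow with $c$.

In this paper, we compare the first-come first-served (FCFS) queue with setup directly with the same $c$-server queue without setup, although neither can be solved. Let $W$ and $W^0$ be the waiting times of a typical job in the two systems. For arbitrary exogenous arrivals, i.i.d.\ service times and the parallel setup policies of Section~\ref{model:sec}, we prove
\[
 W \icx W^0+Y .
\]
Here $Y$ is independent of $W^0$, and its law depends only on that of the setup time $U$. If $U$ has a decreasing failure rate and a finite mean, $Y$ is the stationary residual setup time, exactly as in the single server vacation model. For any $U$ with a finite second moment, $\E[Y]\le 3\E[U^2]/\E[U]$. Hence bounds on moments of the waiting time of the ordinary multiserver queue carry over to the queue with setup, with a correction that does not grow with $c$. These are worst-case statements. For the particular model of~\cite{Williams}, the estimates given there are of smaller order in $c$.

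Section~\ref{model:sec} describes the model, and Section~\ref{analysis:sec} proves a comparison for the epochs at which jobs enter service. Section~\ref{decomp:sec} derives the inequalities for the queue length and the waiting time and shows their sharpness. Section~\ref{special:sec} treats the model of~\cite{PD} with general service and gives the counterexample for staggered setup. Section~\ref{conclusion:sec} concludes.

\section{Model}\label{model:sec}
There are $c$ identical servers and one FCFS queue. Jobs arrive at epochs $0\le a_1\le a_2\le\cdots$, where $a_j\to\infty$, and $A(t)=\#\{j:a_j\le t\}$. Equal epochs represent a batch. The service times $S_1,S_2,\dots$ are i.i.d.\ copies of a positive random variable $S$. The $i$-th setup to be started has duration $U_i$, where the $U_i$ are i.i.d.\ copies of a positive random variable $U$ with distribution function $H=1-\Hb$. The three sequences are independent. Before time $0$ there are no jobs and no setups.

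A server is on (busy or idle), in setup, or off. It is on when its setup is completed. Let $Q(s)$ be the number of waiting jobs and $J(s)$ the number of servers that are not busy at time $s$. All processes are right-continuous. A policy has a fixed \emph{reserve} $r\in\{0,\dots,c\}$ and obeys the following rules.
\begin{enumerate}
\item[(P1)] A server that is on and has no job immediately takes the first waiting job. It may be switched off only if there is none.
\item[(P2)] The number of setups in progress is at most $\min(J,Q+r)$, with equality whenever $Q>0$.
\item[(P3)] Setups are adjusted after the arrivals, completions and service starts of an instant. If $Q>0$, this is done either by starting the missing setups or by cancelling the surplus ones, most recently started first.
\end{enumerate}
Subject to these rules the policy is arbitrary. We even allow it to switch a server on instantly, which ends any setup of that server.

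The ON-OFF policy of~\cite{Gandhi10,RRR,Williams} has $r=0$ and switches idle servers off at once. Delayed-off policies and policies that keep some servers permanently on also have $r=0$. The multiple vacation model has $r=c$: a server that finds no job is switched off and at once begins a new setup, which is its vacation. For exponential setups the order of cancellation is immaterial.

We assume that finitely many events occur in bounded time. Decisions may use the arrival sequence, an independent randomization and the history, which includes the service times of jobs already started. They may not use other service times or remaining setup times. Let $T_j$ be the epoch at which job $j$ enters service, which is finite by (P1)--(P3). Let $\mathcal G_j$ be generated by $S_1,\dots,S_{j-1}$, the arrivals, all the $U_i$ and the randomization. We use two consequences of these assumptions.
\begin{enumerate}
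\item[(I1)] The evolution up to the start of job $j$ is $\mathcal G_j$-measurable, and $S_j$ is independent of $\mathcal G_j$.
\item[(I2)] Given the history up to time $s$, the duration $U_i$ of a setup in progress with age $y$ has the law of $U$ conditioned on $U>y$.
\end{enumerate}

Put $W_j=T_j-a_j$. A superscript $0$ refers to the system with the same jobs in which all servers are always on. Monotonicity of the FCFS recursion gives $T_j\ge T_j^0$. We write $X\icx X'$ if $\E f(X)\le\E f(X')$ for all nondecreasing convex $f$. For nonnegative variables it suffices to check $f(x)=(x-v)^+$, $v\ge0$. If $\E[U]<\infty$, the stationary residual setup time $U_e$ has density $\Hb/\E[U]$ and mean $\E[U^2]/(2\E[U])$.

\section{Analysis of the model}\label{analysis:sec}
In this section we condition on the arrivals, so the $a_j$ are deterministic. We call a nonnegative random variable $Y$, independent of the system, a \emph{delay bound} for $H$ if
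\begin{equation}\label{bound:eq}
 \sum_{j=1}^n\Prob(T_j>t)\le\sum_{j=1}^n\Prob(T_j^0+Y>t)
\end{equation}
for all $n$ and $t$, all $c$, all arrival sequences, all service distributions and all policies of Section~\ref{model:sec}. Equivalently,
\begin{equation}\label{smooth:eq}
 \sum_{j=1}^n\E\psi(T_j)\le\sum_{j=1}^n\E\psi(T_j^0+Y)
\end{equation}
for all bounded nondecreasing $\psi$ with a bounded continuous derivative. In particular, a weak limit of delay bounds is a delay bound.

\begin{thm}\label{main:thm}
Let $b>0$, and let $\kappa$ be a measure on $[0,\infty)$ of mass $|\kappa|<1$ such that
\begin{equation}\label{kappa:eq}
 \Hb(y+b)\le\int_{[0,y]}\Hb(y-\ell)\,\kappa(d\ell),\qquad y\ge0.
\end{equation}
Let $N,\ell_1,\ell_2,\dots$ be independent, where $\Prob(N=k)=(1-|\kappa|)|\kappa|^k$ for $k\ge0$ and each $\ell_i$ has law $\kappa/|\kappa|$. Then
\[
 Y=b+\sum_{i=1}^N(b+\ell_i)
\]
is a delay bound for $H$ (with $Y=b$ if $\kappa=0$), and
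\begin{equation}\label{meanY:eq}
 \E[Y]=\frac{b+\int\ell\,\kappa(d\ell)}{1-|\kappa|}.
\end{equation}
\end{thm}

The proof writes the cost of setups as a time integral of the marginal cost of keeping free servers unavailable. We share this marginal cost equally among the setups in progress. A supermodularity property shows that the share decreases in expectation for as long as a setup lasts. Condition (\ref{kappa:eq}) then bounds the cost by a fraction of shifted copies of itself.

\subsection{Cost function without setup}
Fix $n$ and a bounded nondecreasing function $\phi$ on $\mathbb R$ with a bounded continuous derivative. For $x\in\mathbb R^c$, let $u_j(x)$ be the expected sum of $\phi(\text{start epoch})$ over jobs $j,\dots,n$, when they are served FCFS without setup and server $k$ is available from time $x_k$. Put $u_j=0$ for $j>n$. Operations between a vector and a scalar act on every coordinate, and $e_k$ is the $k$-th unit vector.

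For $j\le n$, the cost of sending job $j$ to server $k$ and then using FCFS is
\[
 v_{j,k}(x)=\phi(x_k\vee a_j)+\E\,u_{j+1}\bigl(x_1,\dots,(x_k\vee a_j)+S,\dots,x_c\bigr).
\]
Thus $u_j(x)=v_{j,k}(x)$ whenever $x_k$ is a smallest coordinate. The function $u_j$ is bounded, symmetric and nondecreasing, and $u_j(x)=u_j(x\vee a_j)$. For fixed service times, each start epoch is a piecewise linear function of $x$ that is $1$-Lipschitz in the maximum norm. Hence $u_j$ is Lipschitz and, by dominated convergence, has one-sided derivatives in all directions.

The first step in the next proof is the classical optimality of FCFS (see Daley~\cite{Daley}). The lemma itself is close in spirit to Weber's theorem~\cite{Weber} on the decreasing benefit of additional servers.

\begin{lem}\label{super:lem}
The function $u_j$ is supermodular, i.e.,
\[
 u_j(x\wedge x')+u_j(x\vee x')\ge u_j(x)+u_j(x').
\]
\end{lem}
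\begin{proof}
We first show by backward induction that $u_j\le v_{j,k}$ for every $k$. This is clear for $j=n$. Let $j<n$, let $x_{k'}$ be a smallest coordinate, and let $k\ne k'$. In $v_{j,k}(x)$, job $j+1$ goes to server $k'$, so the first two jobs start at
\[
 x_k\vee a_j\quad\text{and}\quad x_{k'}\vee a_{j+1}.
\]
If we exchange their servers, they start at
\[
 x_{k'}\vee a_j\quad\text{and}\quad x_k\vee a_{j+1}.
\]
The two pairs have the same maximum, and the minimum of the second is no larger. Since the two service times are i.i.d., the total expected cost is a symmetric nondecreasing function of the pair. The cost after the exchange is therefore at most $v_{j,k}(x)$. It is at least $u_j(x)$ because $u_{j+1}\le v_{j+1,k}$.

Now suppose that $u_{j+1}$ is supermodular. Then so is each $v_{j,k}$, since nondecreasing transformations of single coordinates preserve supermodularity. If the same index $k$ gives a smallest coordinate of both $x\wedge x'$ and $x\vee x'$, then
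\begin{align*}
 u_j(x\wedge x')+u_j(x\vee x')&=v_{j,k}(x\wedge x')+v_{j,k}(x\vee x')\\
 &\ge v_{j,k}(x)+v_{j,k}(x')\ge u_j(x)+u_j(x').
\end{align*}
In general, it suffices to check the inequality on rectangles in two coordinates, with the other coordinates fixed. Cut both sides of such a rectangle at the four endpoint values and at the minimum of the other coordinates, if there are any. In each resulting rectangle, the lowest and highest corners have a common smallest index. Adding the inequalities for these rectangles completes the induction.
\end{proof}

\subsection{Marginal cost of a setup}
Fix a real $t$. For $x\ge t$ define
\[
 I(x)=\{k:x_k=t\},\qquad q_t(j)=(A(t)-j+1)^+,
\]
\[
 L_t(j,x)=\min\bigl(|I(x)|,\,q_t(j)+r\bigr),
\]
\[
 D_t(j,x)=\lim_{\eps\downarrow0}\frac{u_j(x\vee(t+\eps))-u_j(x)}{\eps},\qquad
 m_t(j,x)=\frac{D_t(j,x)}{L_t(j,x)}.
\]
We have $D_t(j,x)=0$ if $I(x)=\emptyset$, if $q_t(j)=0$ or if $j>n$. In these cases we put $m_t(j,x)=0$.

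\begin{lem}\label{share:lem}
Let $x\ge t$ and $I(x)\ne\emptyset$.
\begin{enumerate}
\item[(a)] If $t\le x'\le x$, then $m_t(j,x')\le m_t(j,x)$.
\item[(b)] If $k\in I(x)$, then $\E\,m_t(j+1,x+Se_k)\le m_t(j,x)$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume $j\le n$ and $q_t(j)\ge1$, so that $L=L_t(j,x)\ge1$. For $B\subseteq I(x)$, let $x^B$ equal $t$ on $B$ and $x\vee(t+\eps)$ elsewhere. By symmetry, $u_j(x^B)=g(|B|)$ for some sequence $g$, which is convex by Lemma~\ref{super:lem}.

For small $\eps$ we have $g(L)=u_j(x)$. Indeed, let $|B|=L$. If $B=I(x)$, then $x^B=x$. Otherwise $|B|\ge q_t(j)$, so all jobs that have arrived by $t$ can start at $t$ on servers in $B$, and the others arrive after $t+\eps$. Consequently
\begin{equation}\label{mg:eq}
 m_t(j,x)=\lim_{\eps\downarrow0}\frac{g(0)-g(L)}{\eps L}.
\end{equation}

(a) Let $L'=L_t(j,x')\ge L$. Choose $P\subseteq I(x)$ and $P'\subseteq I(x')$ with $P\subseteq P'$, $|P|=L$ and $|P'|=L'$, and fix $k\in P$. List $P'$ in uniformly random order. Let $B'$ be the set of elements before $k$, and let $B=B'\cap P$. Then $|B'|$ and $|B|$ are uniform on $\{0,\dots,L'-1\}$ and $\{0,\dots,L-1\}$, respectively. We have $(x')^{B'\cup\{k\}}\le x^{B\cup\{k\}}$, and both vectors have $k$-th coordinate $t$. Raising this coordinate by $\eps$ and using Lemma~\ref{super:lem} gives
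\[
 u_j\bigl((x')^{B'}\bigr)-u_j\bigl((x')^{B'\cup\{k\}}\bigr)\le u_j(x^B)-u_j\bigl(x^{B\cup\{k\}}\bigr).
\]
When we average over the order, both sides telescope, and (\ref{mg:eq}) yields (a).

(b) Since $S>0$, we have $L_t(j+1,x+Se_k)=L-1$. Thus we may assume $L\ge2$. From both $x$ and $x^{\{k\}}$, job $j$ can start at $t$ on server $k$. Hence
\[
 g(1)-g(L)=\E\bigl[u_{j+1}(x^{\{k\}}+Se_k)-u_{j+1}(x+Se_k)\bigr].
\]
For $\eps<S$ we have $x^{\{k\}}+Se_k=(x+Se_k)\vee(t+\eps)$. By dominated convergence, $(g(1)-g(L))/\eps$ tends to $\E D_t(j+1,x+Se_k)$. Convexity gives
\[
 \frac{g(1)-g(L)}{L-1}\le\frac{g(0)-g(L)}{L},
\]
and (b) follows.
\end{proof}

We now return to the system with setup. Let $j(s)$ be the first job that has not started by time $s\ge0$. Let $V(s)$ be the vector of remaining service times, with zero entries for servers that are not busy. We evaluate the state at time $s$ as though the time were $t$, and write
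\[
 D(t,s)=D_t\bigl(j(s),\,t+V(s)\bigr).
\]
We define $L(t,s)$ and $m(t,s)$ in the same way. Finally, put
\[
 F(\beta)=\sum_{j=1}^n\E\phi(T_j-\beta)-\sum_{j=1}^n\E\phi(T_j^0).
\]

\begin{lem}\label{integral:lem}
For $b>0$ and $\ell\ge0$,
\[
 F(b)\le\int_0^\infty\E D(t,t+b)\,dt,\qquad
 F(-\ell)\ge\int_\ell^\infty\E D(t,t-\ell)\,dt.
\]
\end{lem}
\begin{proof}
Put $T_0=0$, $y^1=0$ and $y^{j+1}=(y^j\vee T_j)+S_je_k$, where $k$ is the server that takes job $j$. The $k$-th coordinate of $y^j\vee T_j$ equals $T_j$. For $T_{j-1}\le s<T_j$ we have $j(s)=j$ and $s+V(s)=y^j\vee s$.

Let $\beta$ be real. The Lipschitz function $s\mapsto u_j((y^j\vee s)-\beta)$ has right derivative $D(s-\beta,s)$ on this interval, so
\[
 u_j\bigl((y^j\vee T_j)-\beta\bigr)=u_j(y^j-\beta)+\int_{T_{j-1}}^{T_j}D(s-\beta,s)\,ds.
\]
In the left-hand side, job $j$ starts at $(T_j-\beta)\vee a_j$. By (I1) and monotonicity,
\[
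 \E\bigl[\phi(T_j-\beta)+u_{j+1}(y^{j+1}-\beta)\bigr]\le\E\,u_j\bigl((y^j\vee T_j)-\beta\bigr),
\]
with equality if $\beta\le0$. Summing over $j\le n$, we obtain
\[
 \sum_{j=1}^n\E\phi(T_j-\beta)\le u_1(-\beta)+\int_0^\infty\E D(s-\beta,s)\,ds,
\]
again with equality if $\beta\le0$. It remains to note that
\[
 u_1(-b)=u_1(0)=\sum_{j=1}^n\E\phi(T_j^0)\le u_1(\ell),
\]
and that $D(t,s)=0$ for $t<0$.
\end{proof}

\subsection{Setups in progress}
Let $\sigma_i$ be the epoch at which the $i$-th setup starts ($\sigma_i=\infty$ if it never does). Let $\tau_i\le\sigma_i+U_i$ be the epoch at which it ends, for whatever reason. For $s\le s'$, let
\[
 X_i(s,s')=\one\{\sigma_i\le s,\ \tau_i>s'\}
\]
indicate that it is in progress throughout $[s,s']$.

\begin{lem}\label{cover:lem}
For $0\le s\le t$ and $b>0$,
\[
 D(t,t+b)\le m(t,t+b)\sum_iX_i(t,t+b),\qquad
 m(t,s)\sum_iX_i(s,s)\le D(t,s).
\]
\end{lem}
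\begin{proof}
The second inequality follows from (P2), because $Q(s)\le q_t(j(s))$ for $s\le t$.

For the first we may assume $q_t(j(t+b))\ge1$. Then some job waits throughout $[t,t+b]$. By (P1), every server that is on at some time in this interval is busy from then until $t+b$. Every job started in the interval has arrived by $t$.

Call a setup \emph{old} if it is in progress at $t$. Let $s^*$ be the last epoch in $(t,t+b]$ at which an old setup is cancelled, and let $s^*=t$ if there is none. By (P3), all setups in progress at $s^*$ are old. By (P2), their number is
\[
 \min\bigl(J(s^*),Q(s^*)+r\bigr)\ge L(t,s^*).
\]
Suppose that $k$ of them end in $(s^*,t+b]$. None of these is cancelled, so each makes one more server busy. Hence both $J(\cdot)$ and $q_t(j(\cdot))$ decrease by at least $k$, and $L(t,t+b)\le L(t,s^*)-k$. Thus at least $L(t,t+b)$ old setups remain at $t+b$.
\end{proof}

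\begin{lem}\label{survival:lem}
For every $t$, every $i$ and $0\le s\le s'$,
\[
 \E\left[\frac{\Hb(s-\sigma_i)}{\Hb(s'-\sigma_i)}\,X_i(s,s')\,m(t,s')\right]\le\E\bigl[X_i(s,s)\,m(t,s)\bigr].
\]
The integrand on the left is taken to be zero unless $X_i(s,s')=1$, in which case the denominator is almost surely positive.
\end{lem}
\begin{proof}
Both integrands vanish if $j(s)>n$. Fix $j_0\le n$ and work on the event $\{j(s)=j_0\}\in\mathcal G_{j_0}$. On this event the history up to $s$ is $\mathcal G_{j_0}$-measurable.

With $y^j$ as in the proof of Lemma~\ref{integral:lem}, put $x^{j_0}=t+V(s)$ and $x^j=t+y^j-T_{j-1}$ for $j>j_0$. Let $E_j\in\mathcal G_j$ be the event that $I(x^{j_0}),\dots,I(x^j)$ are all nonempty. Define $M_{j_0}=m(t,s)$ and, for $j_0\le j\le n$,
\[
 M_{j+1}=\begin{cases}
 \one_{E_j}\,m_t(j+1,x^{j+1}),&T_j\le s',\\
 M_j,&T_j>s'.
 \end{cases}
\]
On $E_j\cap\{T_j\le s'\}$ we have $M_j=m_t(j,x^j)$. Remaining service times decrease between starts. Therefore $x^{j+1}=x'+S_je_k$, where $x'$ and $k$ are $\mathcal G_j$-measurable, $t\le x'\le x^j$ and $k\in I(x')$. Lemma~\ref{share:lem} and (I1) give $\E[M_{j+1}\mid\mathcal G_j]\le M_j$ on this event. Elsewhere this inequality is immediate.

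If $X_i(s,s')=1$, the server undergoing setup $i$ is not busy at any time in $[s,s']$. The relevant events $E_j$ then occur, and Lemma~\ref{share:lem}(a) gives $m(t,s')\le M_{n+1}$. Moreover,
\[
 X_i(s,s')\le X_i(s,s)\one\{U_i>s'-\sigma_i\},
\]
and the right-hand side is $\mathcal G_{j_0}$-measurable on $\{j(s)=j_0\}$. We apply the supermartingale inequality and sum over $j_0$. The left-hand side of the lemma is then at most
\[
 \E\left[\frac{\Hb(s-\sigma_i)}{\Hb(s'-\sigma_i)}\,\one\{U_i>s'-\sigma_i\}\,X_i(s,s)\,m(t,s)\right].
\]
Conditioning on the history up to $s$ and using (I2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
Let $t\ge0$. Taking $y=t-\sigma_i$ in (\ref{kappa:eq}), we have almost surely
\[
 X_i(t,t+b)\le\int_{[0,t]}\frac{\Hb(t-\ell-\sigma_i)}{\Hb(t+b-\sigma_i)}\,X_i(t-\ell,t+b)\,\kappa(d\ell).
\]
Multiply by $m(t,t+b)$, sum over $i$ and take expectations. Lemmas~\ref{cover:lem} and~\ref{survival:lem} yield
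\begin{align*}
 \E D(t,t+b)&\le\int_{[0,t]}\sum_i\E\bigl[X_i(t-\ell,t-\ell)\,m(t,t-\ell)\bigr]\kappa(d\ell)\\
 &\le\int_{[0,t]}\E D(t,t-\ell)\,\kappa(d\ell).
\end{align*}
Integrating over $t$ and using Lemma~\ref{integral:lem}, we get $F(b)\le\int F(-\ell)\kappa(d\ell)$, that is,
\begin{equation}\label{stein:eq}
 \sum_{j=1}^n\E\left[\phi(T_j-b)-\int\phi(T_j+\ell)\,\kappa(d\ell)\right]\le(1-|\kappa|)\sum_{j=1}^n\E\phi(T_j^0).
\end{equation}
Given $\psi$ as in (\ref{smooth:eq}), choose $\phi(x)=\E\psi(x+Y)$. Separating the cases $N=0$ and $N\ge1$ shows that
\[
 \phi(x-b)=(1-|\kappa|)\psi(x)+\int\phi(x+\ell)\,\kappa(d\ell).
\]
Thus (\ref{stein:eq}) is (\ref{smooth:eq}). Formula (\ref{meanY:eq}) follows from $\E[N]=|\kappa|/(1-|\kappa|)$.
\end{proof}

\section{Decomposition Inequality}\label{decomp:sec}
\subsection{Queue length and waiting time}
The arrivals may now be random. We put $Q^0(t)=A(t)=0$ for $t<0$.

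\begin{thm}\label{decomp:thm}
Let $Y$ be a delay bound for $H$. In every system of Section~\ref{model:sec} the following hold.
\begin{enumerate}
\item[(a)] For every $t\ge0$,
\[
 Q(t)\icx Q^0(t-Y)+A(t)-A(t-Y).
\]
\item[(b)] If $K$ is an independent uniform index in $\{1,\dots,n\}$, then
\[
 W_K\icx W_K^0+Y,\qquad 0\le\E[W_K-W_K^0]\le\E[Y].
\]
\end{enumerate}
\end{thm}
\begin{proof}
We condition on the arrivals. For an integer $k\ge0$,
\[
 (Q(t)-k)^+=\sum_{j\le A(t)-k}\one\{T_j>t\}.
\]
The right-hand side of (a) equals $A(t)-\#\{j:T_j^0\le t-Y\}$. It satisfies the same identity with $T_j^0+Y$ in place of $T_j$. Both variables are integer-valued, so (\ref{bound:eq}) gives (a).

For $v\ge0$ we have
\[
 \sum_{j=1}^n(T_j-a_j-v)^+=\int_0^\infty\sum_{j\le\min(n,A(t-v))}\one\{T_j>t\}\,dt,
\]
and likewise for $T_j^0+Y$. This gives the ordering in (b). For the means, integrate (\ref{bound:eq}) using
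\[
 \E[T_j-T_j^0]=\int_0^\infty\bigl(\Prob(T_j>t)-\Prob(T_j^0>t)\bigr)\,dt.\qedhere
\]
\end{proof}

\begin{cor}\label{stationary:cor}
Let $Y$ be a delay bound with a finite mean, and let the traffic intensity be less than one.
\begin{enumerate}
\item[(a)] Suppose that the interarrival times are stationary and ergodic, and let $W^0$ be the minimal stationary waiting time without setup. Then the laws of $W_K$, $n\ge1$, are tight, and every limit point $W$ satisfies $W\icx W^0+Y$.
\item[(b)] Suppose that the arrivals are batch Poisson, and let $Q^0$ be the stationary queue length without setup. Then $Q(t)\icx Q^0+A(Y)$ for all $t$, where $Q^0$, $A(\cdot)$ and $Y$ are independent. The same holds for any limit in distribution of $Q(t)$.
\end{enumerate}
\end{cor}
\begin{proof}
An initially empty FCFS queue without setup is dominated by its stationary version~\cite{Loynes}. Thus $W_j^0$ and $Q^0(t)$ are stochastically smaller than $W^0$ and $Q^0$. In (b), arrivals after a given time are independent of the queue at that time. The claims now follow from Theorem~\ref{decomp:thm} and Fatou's lemma. Tightness follows from the bound on the mean difference.
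\end{proof}

\subsection{The additional delay}
Recall that $H$ has a decreasing failure rate (DFR) if $\Hb(y+x)/\Hb(y)$ is nondecreasing in $y$ for each $x\ge0$. Exponential laws and their mixtures are examples. The law $H$ is new better than used (NBU) if $\Hb(y+x)\le\Hb(y)\Hb(x)$ for $x,y\ge0$. Deterministic, uniform and Erlang laws are examples.

We use two known results on the zero-delayed renewal process with interarrival law $H$. Let $\nu$ be its renewal measure, including the unit atom at $0$. Brown~\cite{Brown} proves that, if $H$ is DFR, the forward recurrence time at $y$ is stochastically nondecreasing in $y$. Wald's identity and Lorden's inequality~\cite{Lorden} give
\begin{equation}\label{lorden:eq}
 \frac{x}{\E[U]}\le\nu[0,x]\le\frac{x+\zeta}{\E[U]},\qquad\zeta=\frac{\E[U^2]}{\E[U]},\quad x\ge0.
\end{equation}

\begin{thm}\label{explicit:thm}
\mbox{}
\begin{enumerate}
\item[(a)] If $H$ is DFR and has a finite mean, then $U_e$ is a delay bound.
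\item[(b)] If $\E[U^2]<\infty$, there is a delay bound $Y$ with $\E[Y]\le3\E[U^2]/\E[U]$. For $k\ge1$, it satisfies $\E[Y^k]<\infty$ whenever $\E[U^{k+1}]<\infty$.
\item[(c)] If $H$ is NBU and $H(b)>0$, there is a delay bound with mean $b/H(b)$. If $U$ is deterministic, $U$ itself is a delay bound.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix $b>0$, and let $G(y)$ be the probability that the forward recurrence time at $y$ exceeds $b$. The function $G$ is right-continuous and, by Brown's theorem, nondecreasing. Thus $\kappa[0,y]=G(y)$ defines a measure. The renewal equation
\[
 G(y)=\Hb(y+b)+\int_{[0,y]}G(y-x)\,H(dx)
\]
says that (\ref{kappa:eq}) holds with equality. Put $h_b(\theta)=\int_0^be^{-\theta y}\Hb(y)\,dy$. Taking Laplace transforms in (\ref{kappa:eq}) gives
\[
 1-\int e^{-\theta(b+\ell)}\kappa(d\ell)=\frac{h_b(\theta)}{h_\infty(\theta)},\qquad\theta\ge0.
\]
In particular $|\kappa|<1$. The delay bound of Theorem~\ref{main:thm} has transform
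\[
 \E[e^{-\theta Y}]=e^{-\theta b}\,\frac{h_b(0)}{h_b(\theta)}\,\frac{h_\infty(\theta)}{h_\infty(0)}.
\]
As $b\downarrow0$, this tends to $h_\infty(\theta)/h_\infty(0)=\E[e^{-\theta U_e}]$.

(b) Take $b=2\zeta$ and $\kappa(d\ell)=\Hb(\ell+b)\,\nu(d\ell)$. Condition (\ref{kappa:eq}) holds because $\int_{[0,y]}\Hb(y-\ell)\nu(d\ell)=1$ and $\Hb(\ell+b)\ge\Hb(y+b)$ for $\ell\le y$. By (\ref{lorden:eq}),
\[
 \int_{[0,x]}\ell\,\nu(d\ell)=x\,\nu[0,x]-\int_0^x\nu[0,y]\,dy\le\frac{x(x+2\zeta)}{2\E[U]}.
\]
Using this and (\ref{lorden:eq}) with $x=U-2\zeta$, we obtain
\[
 \int(\ell+3\zeta)\,\kappa(d\ell)\le\frac{\E[\,U^2/2+2\zeta U-3\zeta^2;\ U>2\zeta\,]}{\E[U]}\le\frac{5\zeta}{6},
\]
since $2\zeta U-3\zeta^2\le U^2/3$. Hence $|\kappa|<1$ and $b+\int\ell\,\kappa(d\ell)\le3\zeta(1-|\kappa|)$. Now (\ref{meanY:eq}) gives $\E[Y]\le3\zeta$. The moment statement follows from $\int\ell^k\kappa(d\ell)\le\E[U^k\nu[0,U]]$ and (\ref{lorden:eq}).

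(c) Take $\kappa=\Hb(b)\delta_0$. In the deterministic case take $b=U$, so that $\kappa=0$.
\end{proof}

\begin{remark}
For Poisson arrivals of rate $\lambda$, the variable $A(U_e)$ has generating function
\[
 \frac{1-\E[e^{-\lambda(1-z)U}]}{\lambda(1-z)\E[U]}.
\]
This is the factor in the Fuhrmann--Cooper decomposition of the M/G/1 queue with multiple vacations. For DFR setups, Corollary~\ref{stationary:cor}(b) thus states that the single server formula is an upper bound for every $c$.
\end{remark}

\subsection{Sharpness}
\begin{thm}\label{sharp:thm}
Fix $c\ge1$ and a law $H$ with a finite mean. Suppose that $W_K\icx W_K^0+Y$ holds under the ON-OFF policy for all $n$, all arrival sequences and all deterministic service times. Then $U_e\icx Y$. Hence the bound in Theorem~\ref{explicit:thm}(a) is optimal for every $c$, and the mean in Theorem~\ref{explicit:thm}(b) is within a factor of six of the optimum.
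\end{thm}
\begin{proof}
Let $S=d$, and let batches of $c$ jobs arrive at the epochs $k(d+\eps)$, $k\ge0$. Then $W_j^0=0$ for all $j$. Let $n$ be a multiple of $c$. As $d\to\infty$, the event that $U_1,\dots,U_n<d$ has probability tending to one. On this event, each server takes exactly one job from each of the first $n/c$ batches, and none of the corresponding setups is cancelled.

Suppose that a server takes a job which has waited $w$. If $w\ge\eps$, its next job waits $w-\eps$. Otherwise the server is switched off, and its next job waits for a new setup. A setup of length $U$ therefore produces the waiting times $U,U-\eps,\dots,U-\eps\lfloor U/\eps\rfloor$. Let $d\to\infty$ and then $n\to\infty$. By the renewal reward theorem,
\[
 \Prob(W_K>v)\to\frac{\E\lceil(U-v)^+/\eps\rceil}{\E[\lfloor U/\eps\rfloor+1]},\qquad v\ge0.
\]
As $\eps\downarrow0$, this tends to $\E[(U-v)^+]/\E[U]=\Prob(U_e>v)$. Fatou's lemma gives $U_e\icx Y$.
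\end{proof}

\begin{remark}
The average over jobs in Theorem~\ref{decomp:thm}(b) is necessary. If $c$ long jobs arrive together and setups are exponential with rate $\alpha$, the last job waits about $(1+\frac12+\dots+\frac1c)/\alpha$ on average. Identical distribution of the service times is also necessary. If a batch consists of $c-1$ very long jobs followed by many short ones, almost all jobs suffer that extra delay.
\end{remark}

\section{Special Cases and Variant Models}\label{special:sec}
\subsection{State-dependent setup}
In the model of~\cite{PD}, idle servers are switched off at once. When $i<c$ servers are busy and jobs are waiting, a further server comes on at rate $\alpha_i>0$. Put
\[
 \gamma=\min_{0\le i<c}\frac{\alpha_i}{c-i}.
\]

\begin{cor}\label{state:cor}
In this model, with arbitrary exogenous arrivals and i.i.d.\ service times, the conclusions of Theorem~\ref{decomp:thm} and Corollary~\ref{stationary:cor} hold with $Y$ exponential of rate $\gamma$.
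\end{cor}
\begin{proof}
Use the ON-OFF policy with exponential setups of rate $\gamma$. When $i<c$ servers are busy and $Q>0$, switch a server on instantly at the additional rate $\alpha_i-\gamma\min(Q,c-i)\ge0$. This policy satisfies (P1)--(P3) and realizes the model. Apply Theorem~\ref{explicit:thm}(a).
\end{proof}

For the vacation model, $\alpha_i=(c-i)\alpha$, the mean extra delay is at most $1/\alpha$. For staggered setup, $\alpha_i=\alpha$, it is at most $c/\alpha$. The order $c$ is correct when batches are allowed, since a batch of $c$ long jobs waits about $(c+1)/(2\alpha)$ per job.

\subsection{Staggered setup with Poisson arrivals}
For staggered setup with single Poisson arrivals and exponential service, the stationary means satisfy $\E[W]=\E[W^0]+1/\alpha$~\cite{Gandhi10}. We show that the extension to general service considered in~\cite{Gandhi09,Gandhi13} fails, even to leading order for long setups.

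Let $c=2$ and let the arrival rate be $\lambda$. Let the service time be exponential of rate $\mu_i$ with probability $p_i>0$ ($i=1,2$), where $\mu_1\ne\mu_2$. Assume that $R=\lambda\E[S]\in(1,2)$. Let $\eta>0$ and $\theta\in(0,\lambda)$ be the unique solutions of
\[
 \sum_i\frac{\lambda p_i}{\mu_i+\eta}=1,\qquad
 \Bigl(1-\frac{\theta}{\lambda}\Bigr)(\theta+\mu_1+\mu_2)=p_1\mu_1+p_2\mu_2.
\]
Let $(\omega_1,\omega_2)$ be the probability vector with $\omega_i$ proportional to $p_i/(2\mu_i+\theta)$, and put $\chi=\sum_i\omega_i\mu_i/(\mu_i+\eta)$.

\begin{thm}\label{counter:thm}
For this queue with staggered setup of rate $\alpha$,
\begin{equation}\label{ratio:eq}
 \lim_{\alpha\downarrow0}\frac{\E[W]}{\E[W^0]+1/\alpha}=1+\frac{R\chi-1}{R(2\chi+1)}>1.
\end{equation}
The supremum of this limit over the parameters is $7/6$.
\end{thm}
\begin{proof}
The queue length $Q$, the number $C$ of busy servers and the phases of the jobs in service form an irreducible Markov chain with bounded rates. By Corollary~\ref{state:cor}, $\E[Q(t)^2]$ is bounded in $t$. The chain is therefore positive recurrent, and every function of at most quadratic growth has zero mean drift in stationarity. All order symbols refer to $\alpha\downarrow0$.

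Let $P_k=\Prob(C=k)$. Let $\Lambda_i$ be the rate of transitions from $C=2$ to $C=1$ that leave a job of phase $i$, and let $\Lambda_0$ be the rate from $C=1$ to $C=0$. Flow balance gives
\[
 \Lambda_0=\alpha\Prob(C=0,Q>0),\qquad\Lambda_1+\Lambda_2=\alpha\Prob(C=1,Q>0).
\]
The empty state has probability $\Lambda_0/\lambda=O(\alpha)$, and the other states with $C=0$ have smaller probabilities. Each state with $C\ge1$ leads to the empty state through service completions alone. Hence every fixed state has probability $O(\alpha)$, and $\E[z^Q]\to0$ for $0<z<1$. In particular,
\begin{equation}\label{flow:eq}
 \Lambda_0=\alpha P_0+o(\alpha),\qquad\Lambda_1+\Lambda_2=\alpha P_1+o(\alpha).
\end{equation}

\emph{Two busy servers.} Put $z=1-\theta/\lambda$ and
\[
 g_1=\frac{2\mu_1+\theta}{p_1},\qquad g_2=-\frac{2\mu_2+\theta}{p_2},\qquad
 h_{ik}=\frac{\mu_ig_k+\mu_kg_i}{\theta+\mu_i+\mu_k}.
\]
Then $p_1h_{i1}+p_2h_{i2}=zg_i$ for $i=1,2$. Indeed, the combinations of these two equations with weights $(p_1,-p_2)$ and $(\mu_2,\mu_1)$ both follow from the definition of $\theta$. Consider the function that equals $z^Qh_{ik}$ when $C=2$ with phases $i,k$, and is zero otherwise. On $\{C=2\}$ its drift is zero if $Q>0$ and $-(\mu_ig_k+\mu_kg_i)$ if $Q=0$. Setup completions contribute $o(\alpha)$ to its mean drift. Thus $\Lambda_1g_1+\Lambda_2g_2=o(\alpha)$, and (\ref{flow:eq}) gives $\Lambda_i=\alpha\omega_iP_1+o(\alpha)$.

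\emph{One busy server.} Put $y=1-\eta/\lambda=\sum_ip_i\mu_i/(\mu_i+\eta)\in(0,1)$. Consider the function that equals $y^Q\mu_i/(\mu_i+\eta)$ when $C=1$ with phase $i$, and is zero otherwise. Apart from setup completions, its drift on $\{C=1\}$ is $-\mu_i\one\{Q=0\}$. Hence $\Lambda_0=\sum_{i=1}^2\Lambda_i\mu_i/(\mu_i+\eta)+o(\alpha)$, so $P_0=\chi P_1+o(1)$. Since $2P_0+P_1=2-R$, we obtain
\begin{equation}\label{levels:eq}
 P_0\to\frac{\chi(2-R)}{2\chi+1},\qquad P_1\to\frac{2-R}{2\chi+1}.
\end{equation}

\emph{Mean work.} Let $Z$ be the expected remaining work given the state, and let $w_k=\E[Z;C=k]$. The drift of $Z$ is $R-C$, and that of $Z^2$ is $2Z(R-C)+O(1)$. By Little's law, $\E[Z]=R\,\E[W]+O(1)$. Therefore
\[
 R(2-R)\E[W]=2w_0+w_1+O(1).
\]
The drifts of $Z\one\{C=0\}$ and $Z\one\{C\le1\}$ give
\[
 \alpha w_0=RP_0,\qquad\alpha w_1=RP_0+(R-1)P_1+O(\alpha).
\]
Together with (\ref{levels:eq}), these equations yield
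\[
 \alpha\E[W]\to\frac{3R\chi+R-1}{R(2\chi+1)}.
\]
This is the limit in (\ref{ratio:eq}), because $\E[W^0]$ is finite and does not depend on $\alpha$.

\emph{Size of the limit.} The average of $\mu_i/(\mu_i+\eta)$ with weights proportional to $p_i/\mu_i$ equals $1/R$. The weights $\omega_i$ arise from these by multiplication by $\mu_i/(2\mu_i+\theta)$ and normalization. Both fractions are strictly increasing in $\mu_i$, so $\chi>1/R$.

The limit increases with $\chi$ and is thus at most $(4R-1)/(3R)<7/6$. Now take $\mu_1=1$, $\mu_2=\eps$, $\lambda p_1=1$ and $\lambda p_2=(R-1)\eps$. The defining equations become
\[
 \eta(\eta+\eps)=(R-1)\eps(1+\eta),\qquad\theta^2+(2-R)\eps\theta=R\eps.
\]
Both $\eta$ and $\theta$ are of order $\sqrt\eps$ as $\eps\downarrow0$, so $\omega_1\to1$ and $\chi\to1$. Letting $R\uparrow2$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{conclusion:sec}
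We have bounded the effect of parallel setups on an FCFS multiserver queue with i.i.d.\ service times by one independent delay, determined by the setup distribution alone. For DFR setups with a finite mean, this delay is the term of the single server decomposition, and it cannot be improved for any number of servers. For other setups with a finite second moment, we have determined the worst-case mean only up to a factor of six. Three questions remain open. The first is whether $U$ itself is a delay bound for every NBU law. The second is whether a similar inequality holds for non-exponential setups that cannot be cancelled, since these may violate (P2). The third is whether, for staggered setup with single Poisson arrivals, the mean extra delay is at most a universal constant times $1/\alpha$. By Theorem~\ref{counter:thm}, such a constant must be at least $7/6$.

\begin{thebibliography}{99}

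\bibitem{Artalejo}
Artalejo, J. R., Economou, A. and Lopez-Herrero, M. J. (2005). Analysis of a multiserver queue with setup times. Queueing Systems, 51, 53--76.

\bibitem{Brown}
Brown, M. (1980). Bounds, inequalities, and monotonicity properties for some specialized renewal processes. Annals of Probability, 8, 227--240.

\bibitem{Daley}
Daley, D. J. (1987). Certain optimality properties of the first-come first-served discipline for G/G/$s$ queues. Stochastic Processes and their Applications, 25, 301--308.

\bibitem{Doshi}
Doshi, B. T. (1985). A note on stochastic decomposition in a GI/G/1 queue with vacations or set-up times. Journal of Applied Probability, 22, 419--428.

\bibitem{FC}
Fuhrmann, S. W. and Cooper, R. B. (1985). Stochastic decompositions in the M/G/1 queue with generalized vacations. Operations Research, 33, 1117--1129.

\bibitem{RRR}
Gandhi, A., Doroudi, S., Harchol-Balter, M. and Scheller-Wolf, A. (2014). Exact analysis of the M/M/$k$/setup class of Markov chains via recursive renewal reward. Queueing Systems, 77, 177--209.

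\bibitem{Gandhi09}
Gandhi, A. and Harchol-Balter, M. (2009). M/G/$k$ with exponential setup. Technical report, Carnegie Mellon University.

\bibitem{Gandhi13}
Gandhi, A. and Harchol-Balter, M. (2013). M/G/$k$ with staggered setup. Operations Research Letters, 41, 317--320.

\bibitem{Gandhi10}
Gandhi, A., Harchol-Balter, M. and Adan, I. (2010). Server farms with setup costs. Performance Evaluation, 67, 1123--1138.

\bibitem{HS}
Hong, Y. and Scully, Z. (2024). Performance of the Gittins policy in the G/G/1 and G/G/$k$, with and without setup times. Performance Evaluation, 163, 102377.

\bibitem{Lorden}
Lorden, G. (1970). On excess over the boundary. Annals of Mathematical Statistics, 41, 520--527.

\bibitem{Loynes}
Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. Proceedings of the Cambridge Philosophical Society, 58, 497--520.

\bibitem{PD}
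Phung-Duc, T. (2014). Batch arrival multiserver queue with setup time. arXiv:1404.2228.

\bibitem{PD17}
Phung-Duc, T. (2014). Exact solutions for M/M/$c$/Setup queues. arXiv:1406.3084.

\bibitem{Tian}
Tian, N., Li, Q. L. and Gao, J. (1999). Conditional stochastic decompositions in the M/M/$c$ queue with server vacations. Stochastic Models, 15, 367--377.

\bibitem{Weber}
Weber, R. R. (1980). On the marginal benefit of adding servers to G/GI/$m$ queues. Management Science, 26, 946--951.

\bibitem{Williams}
Williams, J., Wang, W. and Harchol-Balter, M. (2025). An upper bound on the M/M/$k$ queue with deterministic setup times. arXiv:2512.16854.

\end{thebibliography}
\end{document}
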